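# How Many Statistics Can an N-gram Smoother Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical N-gram smoothers are formulas. Each computes the probability of a word in a context from their joint count, a few statistics of the context, and a few statistics of the word. We ask when an estimator can match the best such formula, chosen by an oracle that knows the true distribution, however many contexts and words there are. For the statistics used in practice, namely totals and counts of counts, the answer depends only on how many are used. With $a$ context statistics and $a'$ word statistics, the competitive loss can be made to vanish if and only if $aa'<4$. When $aa'>4$, the unavoidable perplexity ratio with $n$ samples is $n^\kappa$ up to logarithmic factors, where $\kappa=(aa'-4)/((a+2)(a'+2))$. The statistics of Kneser–Ney lie below the threshold, with competitive loss of exact order $1/\ln n$. Those of modified Kneser–Ney lie on it, and no estimator competes with their best use.

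## 1 Introduction

Much of the progress in N-gram smoothing came from choosing what to count. Church and Gale (1991) grouped bigrams according to the frequencies of their two words. Witten–Bell smoothing and absolute discounting also use the number of distinct words that follow a context. Kneser and Ney (1995) replaced the frequency of a word by the number of distinct contexts it follows. The modified Kneser–Ney method of Chen and Goodman (1999) adds the numbers of words that follow the context once and twice. Each choice came with a formula designed by hand. It is natural to ask whether the formula could be learned instead, and whether more statistics could then be added freely.

Competitive distribution estimation makes this precise. With a single context, a Good–Turing estimator comes within $\tilde O(n^{-1/2})$ of every rule that treats equal counts equally (Orlitsky and Suresh, 2015). Han et al. (2025) come within $\tilde O(n^{-2/3})$ of the permutation oracle and of the best fixed function of the count, and they name N-grams as an open direction. Falahatgar et al. (2020) began the contextual theory. With $K$ contexts, their loss against an oracle that knows each row up to permutation is $O(\min\{1,\sqrt{K/n}\})$ for arbitrary vocabularies. This does not decay when contexts outnumber samples. They also interpret Kneser–Ney as an idealized Good–Turing estimator on bins defined by counts, and they propose refining those bins.

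We determine how far bins built from totals and counts of counts can be refined before the idealized estimator becomes unattainable. Our oracle differs from the permutation oracles above. To our knowledge, no earlier guarantee against an oracle that backs off is free of both the number of contexts and the vocabulary size.

The contributions are the following:

- We show that such a guarantee exists exactly when $aa'<4$, and we find the competitive loss to within $O(\ln\ln n)$ otherwise (Theorem 1).
- We show that the loss for the Kneser–Ney statistics is $\Theta(1/\ln n)$. It becomes polynomially small when continuation counts are replaced by unigram counts (Theorem 2).
- We give an estimator attaining the upper bounds (Section 4). It compresses the statistics to the resolution of their sampling noise and fits a table on the compressed values.

Section 2 fixes the setting, and proofs are deferred to Appendix A.

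## 2 Preliminaries

Contexts $x\in[K]$ have distribution $\pi$, and words $y\in[k]$ have conditional probabilities $P_{xy}$. We use Poisson sampling, so the counts $C_{xy}$ are independent Poisson variables with *intensities* $\lambda_{xy}=n\pi_xP_{xy}$. The *mass* of a set of cells is the sum of their intensities.

Let $\mathrm{kl}(p,q)=p\ln(p/q)-p+q$. The risk of a nonnegative data-dependent matrix $Q$ is
$$r_n(Q)=\mathbb E\sum_x\pi_x\sum_y \mathrm{kl}(P_{xy},Q_{xy}).$$
This is the usual KL-risk when the rows of $Q$ sum to one, and normalizing the rows never increases it. The function $\mathrm{kl}(p,q)$ is nonnegative and convex in $q$. It decreases as $q$ moves toward $p$, and it grows by at most $\delta$ when $q$ grows by $\delta$.

A *line* is a row or a column of $C$. For a line with counts $(c_j)$, let $z_i=\#\{j:c_j\ge i\}$. A *summary* of depth $r\ge0$ is the vector $(z_1,\dots,z_r)$, with or without the total $\sum_jc_j$ appended. Fix a row summary $R_x$ with $a\ge1$ entries and a column summary $S_y$ with $a'\ge1$ entries. We write $n_x,d_x$ for the total and $z_1$ of a row. We write $n_y,b_y$ for those of a column, so $b_y$ is the continuation count.

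A *formula* is any function $f\ge0$, used as
$$Q^f_{xy}=f(C_{xy},R_x,S_y).$$
The interpolated smoothers in Chen and Goodman (1999) have this form once their discounts and corpus-wide totals are regarded as constants.

The oracle knows $(\pi,P)$ and achieves $r_n^*=\inf_f r_n(Q^f)$. Its value on a bin $\{(C_{xy},R_x,S_y)=\beta\}$ is
$$\frac{\sum_{x,y}\pi_xP_{xy}\Pr\{(x,y)\text{ falls in }\beta\}}{\sum_{x,y}\pi_x\Pr\{(x,y)\text{ falls in }\beta\}}.$$
This is idealized Good–Turing smoothing on these bins. It is also the contextual analogue of the separable oracle of Robbins (1951), which Han et al. (2025) score with the same unnormalized divergence.

Estimators know $n,K,k$ and must output conditional distributions. The optimal competitive loss is
$$\epsilon_n=\sup_{K,k}\ \inf_Q\ \sup_{\pi,P}\ \big[r_n(Q)-r_n^*\big].$$
Throughout, $n$ is large and constants depend only on the two summaries.

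## 3 Competing with Formulas

**The threshold** Define
$$\kappa=\frac a{a+2}+\frac{a'}{a'+2}-1=\frac{aa'-4}{(a+2)(a'+2)}.$$

**Theorem 1** *There are three regimes.*

1. *If $aa'<4$, then $\epsilon_n\le O(1/\ln n)$.*
2. *If $aa'=4$, then $\Omega(1)\le\epsilon_n\le O(\ln\ln n)$.*
3. *If $aa'>4$, then $\epsilon_n=\kappa\ln n\pm O(\ln\ln n)$.*

*The lower bounds already hold with $K,k\le n$.*

The intuition is that a summary can serve as a name. In a row of mass $t$, a typical statistic has range $t$ and noise $\sqrt t$, so $a$ statistics distinguish about $t^{a/2}$ rows. There are at most $n/t$ such rows. A formula can therefore recognize about $n^{a/(a+2)}$ rows, and likewise $n^{a'/(a'+2)}$ columns. It can store a separate probability for each of the $n^{1+\kappa}$ pairs, and $n$ samples can learn these only if $\kappa<0$.

Two things complicate this picture. First, the noise must be used, because the exact values of $(n_x,n_y)$ alone can split the observed bigrams into order $n$ bins. Czabarka et al. (2017) study the corresponding count for graphs. Second, the noise can be absent. If every possible successor of $x$ is frequent, then $d_x$ is nearly deterministic and distinguishes far more than $\sqrt t$ rows. The proof shows that lines with such precise names have either few rare events or only very rare ones, and that neither case moves the threshold.

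**Rates below the threshold** Precise names do affect the rate.

**Theorem 2** *For the Kneser–Ney summaries $R_x=(n_x,d_x)$ and $S_y=b_y$, we have $\epsilon_n=\Theta(1/\ln n)$. If $b_y$ is replaced by $n_y$, or if $d_x$ is dropped, then $\epsilon_n\le n^{-\Omega(1)}$.*

Table 1 applies the theorems. Each entry concerns the best formula in a method's statistics, not the method's own formula.

*Table 1: Competitive loss for the statistics of classical smoothers.*

| Statistics of | Row | Column | $aa'$ | $\epsilon_n$ |
|---|---|---|---|---|
| Witten–Bell, absolute discounting | $n_x,d_x$ | $n_y$ | 2 | at most $n^{-\Omega(1)}$ |
| Kneser–Ney | $n_x,d_x$ | $b_y$ | 2 | $\Theta(1/\ln n)$ |
| Both of the above | $n_x,d_x$ | $n_y,b_y$ | 4 | does not vanish |
| Modified Kneser–Ney | $n_x,z_1,z_2,z_3$ | $b_y$ | 4 | does not vanish |
| The same, with unigram counts | $n_x,z_1,z_2,z_3$ | $n_y,b_y$ | 8 | $(\frac16+o(1))\ln n$ |

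Given $(n_x,d_x)$, one can thus learn the best use of unigram counts, or the best use of continuation counts, but not the best joint use of the two.

## 4 Smoothing with Compressed Statistics

Let $\ell=\ln^2n$. A quantity is *negligible* if it is at most $e^{-\Omega(\ell)}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. The notation $\tilde O$ hides a fixed power of $\ln n$. We assume $k\le2n^6$ until Appendix A.4 removes this restriction.

The estimator has an accuracy parameter $\eta\in[1/n,(\ln n)^{-C_0}]$. The powers hidden in $\tilde O$ do not depend on $\eta$, and the constant $C_0$ is chosen large compared with them. Set $\theta=\eta^{10}$ and $\Lambda=\eta^{-2}$. Hold out each sample independently with probability $\theta/(1+\theta)$. The remaining *training counts* $C^\circ$ have intensities $\lambda^\circ=\lambda/(1+\theta)$ and are independent of the held-out data.

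**Codes** We describe rows, and columns are treated identically. If the total is in the summary, replace it by the equivalent entry $z_\infty=\sum_j(c_j-r)_+$. The summary is then $z=\sum_j\zeta(c_j)$, where $\zeta_i(c)=\mathbf 1\{c\ge i\}$ and $\zeta_\infty(c)=(c-r)_+$.

Holding out data can shift $z$ by much more than its noise. We undo the shift by the extrapolation of Good and Toulmin (1956):
$$\hat z=\sum_j\hat\zeta(c_j^\circ),\qquad \hat\zeta(c)=\sum_{s\le c}\zeta(s)\binom cs(1+\theta)^s(-\theta)^{c-s}.$$

Let $\hat m_i=1+\#\{j:c^\circ_j=i\}$ and $\hat m_\infty=1+\sum_j(c_j^\circ-r)_+$. Let $w_i$ be $\eta^2\sqrt{\hat m_i}$ rounded to a power of $1+\eta$. Let $\bar z_i$ be the multiple of $\max\{1,\lfloor\eta w_i\rfloor\}$ nearest to $\hat z_i$. The *code* of the line is $T=(w,\bar z)$.

From a code we simulate a summary by $\tilde z_i=\bar z_i+[w_iU_i]$. Here the $U_i$ are independent and uniform on $[-1,1]$, and $[\cdot]$ is the nearest integer.

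**Lemma 3** *For every line of mass at most $n$ and every $h:\mathbb Z^a\to[0,1]$,*
$$\mathbb E\,h(\tilde z)\le(1+O(\eta))\,\mathbb E\,h(z)+\text{negligible}.$$

A total variation bound of order $\eta$ would not suffice, because additive errors are summed over the whole vocabulary.

**Labels** The *label* $(\tau,\mu_1,\mu_2)$ of a line is $(1+\sum_jc_j^\circ,\ \hat m_1,\ \hat m_2)$, with each entry rounded down to a power of two.

**Lemma 4** *Each label has a deterministic codebook of size at most $\eta^{-O(1)}\tau^{a/2}B$, where*
$$B=1\ \ (r=0),\qquad B=\sqrt{\tau/\mu_1}\ \ (r=1),\qquad B=\sqrt{\tau/\mu_2}\ \ (r\ge2).$$
*For any line and any one of its cells, w.o.p. the code of the line with that cell deleted lies in the codebook of the line's label.*

Primes will mark column quantities. For a row label and a column label, put
$$\rho=\min\{\mu_2/\tau,\ \mu_2'/\tau'\}\le1,\qquad V=\rho n^2/(\tau\tau').$$
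The pair of labels is

- *saturated* if $\mu_1\le\eta^2\tau$ or $\mu_1'\le\eta^2\tau'$;
- *thin* if it is not saturated, $\tau,\tau'\ge1/\eta$, and $V\le n^{1+\kappa}$;
- *tabulated* otherwise.

The *key* of a cell consists of $C^\circ_{xy}$, its two labels, and the codes of its row and column with the cell deleted. The key is *valid* if $C_{xy}^\circ<\Lambda$ and both codes lie in their codebooks.

**Lemma 5** *Suppose there are at most $2n$ samples. For a pair of labels, let $N$ and $N'$ count the row codes and column codes occurring in its valid keys. Then*
$$N\le\eta^{-O(1)}\min\{n/\tau,\ \tau^{a/2}B\}\le\eta^{-O(1)}n^{(a+1)/(a+3)},\tag{1}$$
*and likewise for $N'$. If the pair is tabulated, then $NN'\le\eta^{-O(1)}n^{1+\kappa}$.*

**The estimator** Let $e_{xy}=C^\circ_{xy}/\sum_{y'}C^\circ_{xy'}+1/(kn)$, with $0/0=0$. For $aa'<4$ we proceed as follows.

1. Compute the keys from the training counts. If there are more than $2n$ samples, output uniform rows.
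2. Consider every table that assigns a multiple of $1/(kn)$ in $(0,2]$ to each occurring valid key with tabulated labels.
3. For each table, use its values on those cells, use $e$ on all other cells, and normalize the rows.
4. Aggregate these candidates on the held-out data.

The last step uses the progressive mixture rule (Barron, 1987; Yang and Barron, 1999). Given a finite set $\mathcal Q$ of candidates and $M$ i.i.d. samples, it averages the $M+1$ successive Bayes predictors under the uniform prior. Its expected KL-risk exceeds that of the best candidate by at most $\ln|\mathcal Q|/(M+1)$. For our Poisson held-out sample, the excess is at most
$$2\ln|\mathcal Q|/(\theta n).\tag{2}$$
For $aa'\ge4$ we use coarser candidates, described in Appendix A.3.

## 5 Conclusion

The best formula in a set of totals and counts of counts can be learned, uniformly over all problem sizes, exactly when $aa'<4$. The threshold separates Kneser–Ney from its modified version.

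Several questions remain. At $aa'=4$ our bounds differ by a factor of $\ln\ln n$, and we have not found the best polynomial exponents in Theorem 2. Our lower bounds also hold against an oracle that renormalizes each row after seeing the data, but our upper bounds do not cover that oracle. Finally, the estimator is not designed to be computationally efficient.

## A Deferred Proofs

Let $p_i(\lambda)=e^{-\lambda}\lambda^i/i!$. For a line with intensities $(\lambda_j)$, put
$$t=1+\sum_j\lambda_j,\qquad m_i=1+\sum_jp_i(\lambda_j),\qquad m_\infty=1+\mathbb Ez_\infty.$$
Call a cell *large* if $\lambda_j>\ell$, and *small* otherwise. W.o.p. all large cells have $c_j^\circ>\ell/2$ and all small cells have $c_j\le3\ell$. Indeed, the failure probability of a cell is at most $\lambda_j$ times a negligible quantity, so the union bound does not depend on the length of the line.

We use this truncation whenever we apply Bernstein's inequality to small cells. It changes their means by a negligible total. The large cells enter only through their sum, which is Poisson. In particular, w.o.p.
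$$|\hat m_i-m_i|=\tilde O(\theta m_i+\sqrt{m_i}).\tag{3}$$

A line *fits* a label if $(t,m_1,m_2)$ agrees with it entrywise within a factor $\ell^2$. This is a deterministic property of the line and the label. By Chernoff bounds, w.o.p. a line fits its own label.

### A.1 Proof of Lemma 3

**Step 1: $\hat z$ predicts $z$.** Expanding the Poisson probabilities gives $\mathbb E\hat\zeta(c_j^\circ)=\mathbb E\zeta(c_j)$. By the binomial theorem, $\hat\zeta_i(c)=0$ for $c<i$, and $\hat\zeta_\infty(c)=0$ for $c\le r$. For the remaining values of $c$ it gives
$$|\hat\zeta_i(c)-1|=O(c^r\theta^{c-i+1}),\qquad |\hat\zeta_\infty(c)-\zeta_\infty(c)-\theta c|=O(c^r\theta^{c-r+1}).\tag{4}$$

Fix a coordinate $i$, and let $D_j=\zeta_i(c_j)-\hat\zeta_i(c_j^\circ)$. Consider a small cell. For $i\le r$,
$$\Pr\{c_j^\circ<i\le c_j\}\le\sum_{s<i}p_s(\lambda_j^\circ)(\theta\lambda_j^\circ)^{i-s}=O(\theta p_i(\lambda_j)).$$
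For $i=\infty$,
$$\mathbb E(\zeta_\infty(c_j)-\zeta_\infty(c_j^\circ))^2\le\theta\,\mathbb E[c_j^2;c_j>r]=\tilde O(\theta)\,\mathbb E\zeta_\infty(c_j).$$
Together with (4), these give $\sum_{\rm small}\mathbb ED_j^2=\tilde O(\theta m_i)$.

When $c_j^\circ\le3\ell$, both $|\mathbb E[D_j\mid c_j^\circ]|$ and $\mathbb E[D_j^2\mid c_j^\circ]$ are $\tilde O(\theta)$. The conditional means are independent and centered. By Bernstein's inequality, w.o.p.
$$\Big|\sum_{\rm small}\mathbb E[D_j\mid c^\circ]\Big|=\tilde O(\sqrt{\theta m_i}),\qquad \sum_{\rm small}\mathrm{Var}(D_j\mid c^\circ)=\tilde O(\theta m_i).$$

By (4), w.o.p. the large cells contribute negligibly when $i\le r$. When $i=\infty$ they contribute $\sum_{\rm large}(c_j-c_j^\circ-\theta c_j^\circ)$ plus a negligible term, and w.o.p. this has conditional second moment $\tilde O(\theta m_\infty)$.

Thus w.o.p. $\mathbb E[(\hat z_i-z_i)^2\mid c^\circ]=\tilde O(\eta^{10}m_i)$ for every $i$. Call $c^\circ$ *good* if this and (3) hold. For good $c^\circ$, Chebyshev's inequality shows that, with conditional probability at least $1-\eta$,
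$$|\hat z_i-z_i|\le\eta^4\sqrt{m_i}\quad\text{for every }i.\tag{5}$$

**Step 2: the added noise hides the error.** Let $W_i=(1+C\eta)\eta^2\sqrt{m_i}$ for a large constant $C$, and let $\xi_i=[W_iU_i]$. Fix a good $c^\circ$ and a full sample $c$ satisfying (5).

If $m_i\le\eta^{-3}$, then $w_i,W_i<1/2$ and $\bar z_i=z_i$. Hence $\tilde z_i=z_i+\xi_i$.

Otherwise, (3) gives $w_i=(1\pm O(\eta))\eta^2\sqrt{m_i}$, and
$$|\bar z_i-z_i|\le2|\hat z_i-z_i|+\eta w_i=O(\eta w_i).$$
So $\bar z_i-z_i+w_iU_i$ is uniform on a subinterval of $[-W_i,W_i]$ of relative length $1-O(\eta)$.

In both cases, the law of $\tilde z$ is at most $1+O(\eta)$ times that of $z+\xi$. The former depends only on $c^\circ$. Averaging over the samples $c$ that satisfy (5), and then over $c^\circ$, gives
$$\mathbb Eh(\tilde z)\le(1+O(\eta))\,\mathbb Eh(z+\xi)+\text{negligible}.$$

**Step 3: the sampling noise hides the added noise.** The vector $\xi$ is independent of $z$. It therefore suffices to remove one fixed integer shift $s$ from one coordinate $i$, where $1\le|s|\le3\eta^2\sqrt{m_i}$. Such a shift exists only if $m_i\ge\eta^{-4}/9$.

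We extract a binomial part from $z_i$, following McDonald (1979), and use it as in the binomial mechanism of Dwork et al. (2006).

For $i\le r$, generate each small cell so that, with probability $2\min\{p_{i-1}(\lambda_j),p_i(\lambda_j)\}\ge p_i(\lambda_j)/\ell$, a fair coin decides between the counts $i-1$ and $i$. The coins affect only $z_i$. W.o.p. their number $M$ is at least $m_i/\tilde O(1)$.

For $i=\infty$, suppose first that the small cells supply at least half of $\mathbb Ez_\infty$. Use coins between the counts $v$ and $v+1$, where $v=\max\{r,\lfloor\lambda_j\rfloor\}$. Since $p_v(\lambda_j)\ge p_{v+1}(\lambda_j)\ge\mathbb E\zeta_\infty(c_j)/\tilde O(1)$, the same conclusion holds. Otherwise use the sum of the large cells, which is Poisson with mean $M\ge m_\infty/3$. W.o.p. these cells all exceed $r$, and then their sum affects only $z_\infty$.

Within $\sqrt M\ln n$ of its mean, a $\mathrm{Bin}(M,1/2)$ or $\mathrm{Poi}(M)$ probability changes under the shift by a factor
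$$\exp\big(O(|s|\ln n/\sqrt M)\big)=\exp(\tilde O(\eta^2)).$$
The remaining values have negligible probability. Conditioning on all other randomness completes the proof. ∎

### A.2 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Deleting a cell does not increase $t$, and it changes $m_1,m_2$ by a factor of at most two.

Let the codebook consist of all codes that arise from a fitting line with one cell deleted, together with samples $(c^\circ,c)$ satisfying (3), (5), and
$$z_r=\tilde O(t),\qquad z_i-z_{i+1}=\tilde O(m_i)\ \ (i<r),\qquad z_\infty=\tilde O(m_\infty),$$
for those entries that are present. The displayed bounds hold w.o.p. by Chernoff bounds. By Step 1, w.o.p. $c^\circ$ is such that all the conditions hold together with positive conditional probability. Its code is then in the codebook.

It remains to count. There are $\eta^{-O(1)}$ choices of $w$, and $w$ determines each $m_i$ within a factor $\tilde O(1)$. The grid for $\bar z_i$ has spacing at least $\eta^3\sqrt{m_i}/\tilde O(1)$. Note also that $m_{i+1}=\tilde O(m_i)$. Up to factors $\eta^{-O(1)}$, there are therefore

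- $\tau/\sqrt{m_r}$ choices for $\bar z_r$;
- $\sqrt{m_i}$ choices for $\bar z_i$ given $\bar z_{i+1}$, when $i<r$;
- $\sqrt\tau$ choices for $\bar z_\infty$.

This proves the cases $r=0$ and $r=1$. For $r\ge2$, the product is at most $\eta^{-O(1)}\tau^{a/2}\sqrt{m_{r-1}/m_r}$. The sequence $1+\sum_j\lambda_j^ie^{-\lambda_j}$ is log-convex in $i$ and comparable to $m_i$. Hence $m_{r-1}/m_r=O(m_1/m_2)=\tilde O(\tau/\mu_2)$. ∎

**Proof of Lemma 5.** All lines with $\tau=1$ share one code. For $\tau\ge2$ there are $O(n/\tau)$ lines. Each contributes at most $\lceil\Lambda\rceil$ codes, one for each value of the deleted count. Together with Lemma 4 and $B\le\sqrt\tau$, this gives (1).

Now take a tabulated pair. If $\tau<1/\eta$, then $N\le\eta^{-O(1)}$, and (1) for $N'$ suffices because
$$\frac{a'+1}{a'+3}\le\frac{a'}{a'+2}+\frac13\le1+\kappa.$$
The case $\tau'<1/\eta$ is symmetric. We may thus assume $V>n^{1+\kappa}$.

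Let $\sigma=\mathbf 1\{a\ge2\}$. Since the pair is not saturated, $B\le\eta^{-1}\rho^{-\sigma/2}$. Put $\omega=\min\{a,a'\}/2$ and $p=2(1+\omega)/(a+2)\le1$. Bound the minimum in (1) by the geometric mean with weights $1-p$ and $p$:
$$N\le\eta^{-O(1)}\,n^{(1+\omega)a/(a+2)}\,(\tau/n)^\omega\,\rho^{-\sigma(1+\omega)/(a+2)}.$$

We also have
$$\frac\sigma{a+2}+\frac{\sigma'}{a'+2}\le\frac\omega{1+\omega}.$$
Indeed, if $\min\{a,a'\}=1$, the left side is at most $1/4$ and the right side is $1/3$. Otherwise the left side is at most $1/2$ and the right side is at least $1/2$.

Multiplying the bounds for $N$ and $N'$ gives
$$NN'\le\eta^{-O(1)}n^{1+\kappa}\,(n^{1+\kappa}/V)^\omega\le\eta^{-O(1)}n^{1+\kappa}.\qquad∎$$

### A.3 Upper bounds in Theorems 1 and 2

We may assume that there are at most $2n$ samples, so there are $\tilde O(1)$ labels. Negligible probabilities can be summed over the $k\le2n^6$ words and averaged over contexts.

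**The ideal table.** Take a formula within $1/n$ of $r_n^*$. Clip it at $1$ and add $1/(kn)$, at a further cost of $1/n$, and call the result $f$. Define
$$g(c,T,T')=\mathbb E\,f\big(c,\ \zeta(c)+\tilde z,\ \zeta'(c)+\tilde z'\big),$$
where $\tilde z,\tilde z'$ are simulated independently from $T,T'$. Write $g_{xy}$ for its value at the key of $(x,y)$.

Fix a cell with $\lambda_{xy}\le2\Lambda$. The cell, the rest of its row, and the rest of its column are independent. The law of $C_{xy}^\circ$ is at most $e^{2\theta\Lambda}\le1+\eta$ times that of $C_{xy}$. Also $\mathrm{kl}(P_{xy},f)=O(\ln n)$. Convexity and two applications of Lemma 3 give
$$\mathbb E\,\mathrm{kl}(P_{xy},g_{xy})\le(1+O(\eta))\,\mathbb E\,\mathrm{kl}(P_{xy},Q^f_{xy})+\text{negligible}.$$
Every other cell has $C^\circ_{xy}\ge\Lambda$ w.o.p. Since $r_n^*\le\ln k$,
$$\mathbb E\sum_{x,y}\pi_x\,\mathrm{kl}(P_{xy},g_{xy})\mathbf 1\{C^\circ_{xy}<\Lambda\}\le r_n^*+O(\eta\ln n).\tag{6}$$

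**Empirical frequencies.** For an absolute constant $c_1>0$,
$$\mathbb E\,\mathrm{kl}(P_{xy},e_{xy})\le O(P_{xy})\min\Big\{\ln n,\ \frac1{\lambda_{xy}}+e^{-c_1\lambda_{xy}}\ln n\Big\}+\frac1{kn}.\tag{7}$$
The first bound holds because the empirical frequency has mean at most $P_{xy}$.

For the second, condition on the training total $M$ of the row. The frequency falls below $P_{xy}/2$ with probability at most $e^{-MP_{xy}/8}$, and this costs $O(P_{xy}\ln n)$. On the complementary event, $\mathrm{kl}(p,q)\le2(q-p)^2/p$, which contributes at most $2/M$. Averaging over the Poisson variable $M$ gives (7).

**The case $aa'<4$.** Let $\eta=n^{-\gamma}$ for a small constant $\gamma>0$, and let $\lambda_0=\frac12\ln(1/\eta)$. Consider the candidate whose table is $g$ rounded up. Its tabulated cells are covered by (6).

W.o.p. a cell that uses $e$ either has $\lambda_{xy}\ge\Lambda/2$, or its two lines fit a saturated or thin pair of labels. We bound the mass of the latter cells that have intensity at most $\lambda_0$.

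*Saturated pairs.* A line fitting a label with $\mu_1\le\eta^2\tau$ has $m_1=\tilde O(\eta^2)t$, and in particular $t\ge2$. Its cells of intensity at most $\lambda_0$ have mass at most $e^{\lambda_0}m_1$. Over all such lines, the total is $\tilde O(\eta^{3/2}n)$.

*Thin pairs.* Since $\tau,\tau'\ge1/\eta$, only $\tilde O(n/\tau)$ rows and $\tilde O(n/\tau')$ columns fit the pair. Their common cells of intensity at most $\rho/\eta$ thus have mass $\tilde O(V/\eta)$.

For $\rho/\eta<\lambda\le\lambda_0$ we have $\lambda\le2\sqrt\eta\,p_2(\lambda)/\rho$. Suppose $\rho=\mu_2/\tau$, the other case being symmetric. Each fitting row has $m_2=\tilde O(\rho\tau)$, so these cells have total mass $\tilde O(\sqrt\eta\,n)$.

Apply the first bound in (7) to the cells just counted, and the second to cells of intensity above $\lambda_0$. By Lemma 5, $\ln|\mathcal Q|\le\eta^{-O(1)}n^{1+\kappa}$. With (2) and (6),
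$$r_n(Q)-r_n^*\le O(1/\lambda_0+e^{-c_1\lambda_0}\ln n)+\tilde O(\sqrt\eta)+\eta^{-O(1)}n^\kappa.$$
Since $\kappa<0$, a small $\gamma$ makes this $O(1/\ln n)$.

**Polynomial rates.** By (1), up to factors $\eta^{-O(1)}$, a label has at most $n^{1/3}$ codes when the summary is a total, $n^{1/2}$ when it is $z_1$, and $n^{3/5}$ when it is both. In the last two cases of Theorem 2, there are thus at most $\eta^{-O(1)}n^{14/15}$ valid keys. Tabulate all of them. Then (2), (6) and (7) give loss $\tilde O(\eta)+\eta^{-O(1)}n^{-1/15}$, which is $n^{-\Omega(1)}$ for small $\gamma$.

**The case $aa'\ge4$.** Let $\eta=(\ln n)^{-C_0}$. We first cap the ideal table, and then dominate it by a small family of candidates.

Put $q_{xy}=e_{xy}$ if $C_{xy}^\circ\ge\Lambda$. Otherwise put $q_{xy}=\min\{g_{xy},\mathrm{cap}\}+1/(kn)$, where $\mathrm{cap}=\ell^2(C_{xy}^\circ+1)/\tau$ except in two situations:

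- If $C_{xy}^\circ=0$ and the labels are saturated or the key is invalid, then $\mathrm{cap}=0$.
- If $C_{xy}^\circ=0$, the key is valid and the labels are thin, then $\mathrm{cap}=\rho/(\eta^2\tau)$.

Capping hurts only when $\mathrm{cap}<P_{xy}$, and then by $O(P_{xy}\ln n)$. The general cap is at least $P_{xy}$ w.o.p., by Chernoff bounds, and invalid codes have negligible probability.

A small cell has expected unseen mass $\lambda e^{-\lambda^\circ}=O(p_1(\lambda))$, and large cells are seen w.o.p. Saturated pairs therefore account for expected mass $\tilde O(\eta^2n)$. For a cell fitting a thin pair, $\mathrm{cap}<P_{xy}$ forces $\lambda>\rho/\eta$, so $p_1(\lambda)\le2\eta\,p_2(\lambda)/\rho$. Summing as before gives $\tilde O(\eta n)$. With (6) and (7),
$$r_n(q)\le r_n^*+O(1).\tag{8}$$

We now dominate $q$. Seen cells have $q_{xy}=\tilde O(e_{xy})$.

Let $u$ be the distribution that picks an occurring column label uniformly, and then a column with that label uniformly. For a thin pair, $u_y\ge\tau'/\tilde O(n)$. Its cap is therefore at most $\eta^{-O(1)}(V/n)u_y\le\eta^{-O(1)}n^\kappa u_y$.

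For the remaining cells, let the *class* of a line be its label and code. Deleting an unseen cell does not change the code. Define $h_{xy}=\min\{g(0,T_x,T_y'),\ell^2/\tau\}$ when the labels are tabulated and both codes lie in their codebooks, and $h_{xy}=0$ otherwise. This depends only on the two classes. Row $x$ has fewer than $2\tau$ seen cells, so
$$\sum_yh_{xy}\le2\ell^2+\sum_yq_{xy}.\tag{9}$$

Split the column classes of each label into groups of $G=\lceil\eta^{-C}n^\kappa\rceil$ classes, with at most one smaller group. Normalize the nonzero rows of $h$, and round the weight of each group up to a multiple of $1/n$. Spread that weight evenly over the classes of the group, and then evenly within each class. The resulting matrix $H$ has row sums $O(1)$ and is at least $1/G$ times the normalized $h$.

By Lemma 5, $H$ is specified by at most $\eta^{-O(1)}\big(n^{1+\kappa}/G+n^{(a+1)/(a+3)}\big)$ group weights. Take as candidates the normalizations of $e+u+H$, over all choices of these weights in $\{0,1/n,\dots,1\}$. For a large constant $C$, the cost (2) is $O(1)$.

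By (9) and the preceding bounds, one candidate $Q$ satisfies
$$q_{xy}\le\eta^{-O(1)}n^\kappa\Big(1+\sum_{y'}q_{xy'}\Big)Q_{xy}\quad\text{for all }x,y.$$
Using $\ln(1+s)\le s$, its risk is at most $r_n(q)+\kappa\ln n+O(\ln\ln n)$. Now apply (8). ∎

### A.4 Arbitrary vocabularies

Suppose $k>2n^6$, and let $m=\lfloor k/n^6\rfloor$. Partition the words at random into $k_0=\lceil k/m\rceil\le2n^6$ buckets of size $m$, one of which may be smaller. Run the estimator on the buckets, mixing in a $1/n$ share of the uniform distribution.

Within each bucket, spread a $1/n$ share of its probability evenly over all its words. Spread the rest evenly over its seen words, or over all its words if none was seen.

Let $(X,Y)$ be a test pair, let $M$ be the sample size, and let $J=\mathbf 1\{Y\text{ unseen}\}\ln m$. Let $E$ be the event that $M\le2n$ and that no two distinct words among $Y$ and the sample share a bucket. Then $\Pr(E^c)=O(n^{-4})$. The estimator's expected log-loss on words therefore exceeds its log-loss on buckets by at most $\mathbb EJ+O(1/n)$.

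We show that the oracle also pays $\mathbb EJ$. For a formula $f$, put
$$L(f)=-\ln Q^f_{XY}+\sum_yQ^f_{Xy}-1.$$
Define a bucket formula $f_0$ as $\min\{mf,2/k_0\}$ when $S_y=0$, and as $\min\{f,1\}$ otherwise. Add $1/(nk_0)$ in both cases. Note that $S_y=0$ exactly when the column is empty.

On $E$, the nonempty columns and the row summaries are unchanged by bucketing. More than $k_0/2$ full-size buckets are empty, so neither cap increases the loss. Thus $L(f_0)\le L(f)-J+O(1/n)$ on $E$.

Off $E$, we have $L(f_0)\le O(M+\ln n)$. Moreover $L(f)-J\ge0$ whenever at least $m$ words are unseen, so $L(f)-J\ge-\mathbf 1\{M>k/2\}\ln k$ always. Hence
$$\mathbb EL(f_0)\le\mathbb EL(f)-\mathbb EJ+O(1/n).$$

Within each problem, the conditional entropy cancels between estimator and oracle. The competitive loss on words thus exceeds the bound for buckets by at most $O(1/n)$. All randomization can be removed by averaging the output, since the risk is convex. ∎

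### A.5 Lower bounds in Theorems 1 and 2

We hide random intensities in an $N\times N'$ *core*, and add fixed cells that let the summaries name each core line. Spacing the names by a square root follows the one-dimensional argument of Orlitsky and Suresh (2015).

**The core.** Divide the core into $G\times G$ blocks. In each block, an independent uniform permutation selects $G$ cells. Selected cells get one intensity and the others get another. Neither $\pi$ nor the law of any single line's summary depends on the permutations. We use two versions.

In the *dense core*, $G=2$ and the intensities are $L+\sqrt L$ and $L$, with $L\ge1$. The two hypotheses for a block have KL divergence at most $4$, and the square roots of the two intensities differ by at least $0.4$. Since $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$, Le Cam's two-point bound, applied to each block, gives every estimator average risk
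$$\Omega(NN'/n).\tag{10}$$

In the *sparse core*, selected cells have intensity $1/\ell$ and the others have intensity $0$. Suppose $U$ selected cells of a block are unseen. Their positions are then a uniform permutation of the remaining $U\times U$ subblock, and the block contributes Bayes risk $U\ln U/(n\ell)$. Since $\mathbb EU=Ge^{-1/\ell}$, Jensen's inequality gives every estimator average risk at least
$$\frac{\text{core mass}}n\,e^{-1/\ell}(\ln G-1).\tag{11}$$

**The oracle.** A *private cell* of a row is the only positive cell of a new column, and symmetrically for columns. Any mass still needed to reach $n$ is placed on *filler* cells of intensity at most one, each in a new row and a new column.

The formula decodes $(R_x,S_y)$ into lines $(\hat x,\hat y)$ and outputs $P_{\hat x\hat y}+1/(kn)$. It outputs only $1/(kn)$ when either line is recognized as created for a private or filler cell. If those cells have total mass $\delta n$, this costs $O(\delta\ln n+1/n)$. All the constructions below have $K,k\le n$.

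Let $\Phi(\lambda)\in\mathbb R^a$ be the expected row summary of a single $\mathrm{Poi}(\lambda)$ cell. Its coordinates are linearly independent functions that vanish at $0$, so their derivatives are linearly independent too.

**The case $aa'>4$.** Use the sparse core with
$$N=\frac{n^{a/(a+2)}}{\ell^7},\qquad N'=\frac{n^{a'/(a'+2)}}{\ell^7},\qquad G=\Big\lceil\frac{NN'}{n(\ell-1)}\Big\rceil.$$
Round $N$ and $N'$ down to multiples of $G$. This changes them by a polynomially small fraction, so the core has mass $n(1-\Theta(1/\ell))$.

Choose constants $\lambda_1,\dots,\lambda_a>0$ such that the vectors $\Phi(\lambda_i)$ are independent. Let $t=n/N$. Give core row $x$ exactly $M_{x,i}$ private cells of intensity $\lambda_i$, where the vectors $M_x$ are distinct points of a grid of spacing $\lceil\ell\sqrt t\rceil$ in $[0,t/\ell^2]^a$. The grid has at least $(\sqrt t/(2\ell^3))^a\ge N$ points. Treat the columns in the same way. The private cells have total mass $O(n/\ell^2)$.

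The mean summaries of distinct core rows are $\Omega(\ell\sqrt t)$ apart, while their fluctuations are $O(\sqrt t\ln n)$ w.o.p. Core summaries have polynomial size, and all other summaries are $O(\ell)$ w.o.p. The same holds for columns. All lines are therefore decoded correctly w.o.p., and $r_n^*=o(1)$. By (11),
$$\epsilon_n\ge\kappa\ln n-O(\ln\ln n).$$

**The Kneser–Ney summaries.** Use the dense core with $L=10\ln n$ and $N=2\lfloor n^{0.55}/4\rfloor$. Let $N'$ be the largest even number for which the core has mass at most $n-n^{0.96}$.

Give the core rows distinct integer names $(h,j)$ with $1\le h\le n^{0.4}$ and $0\le j\le n^{0.15}$. Row $(h,j)$ receives $h$ private cells of intensity $L$, and the intensity of one of them is raised by $jn^{1/4}$. The $y$-th core column receives $y$ private cells of intensity $L$. The private cells have total mass $O(n^{0.95}L)$.

With probability at least $1-n^{-9}$, all core and private cells are seen. Then $d_x$ reveals $h$, and $b_y$ reveals $y$. Lines outside the core are recognized by $z_1\le1$. A core row has mass $O(n^{0.45})$, so w.o.p. its total fluctuates by $o(n^{1/4})$ and reveals $j$.

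Hence $r_n^*=\tilde O(n^{-0.04})$. Since $NN'=\Theta(n/\ln n)$, (10) gives $\epsilon_n=\Omega(1/\ln n)$.

**The case $aa'=4$.** Here the names must carry a constant fraction of the mass, so the oracle must predict their cells well too. Let $s$ be a large constant. Implied constants below do not depend on $s$.

Use the dense core with $L=1$ and even numbers
$$N\asymp(n/s^2)^{a/(a+2)},\qquad N'\asymp(n/s^2)^{a'/(a'+2)}.$$
Since $\kappa=0$, we have $NN'\asymp n/s^2$.

Choose $\lambda_1,\dots,\lambda_a>0$ at which the derivatives of $\Phi$ are independent. These points are distinct. The map $\xi\mapsto\sum_i\Phi(\lambda_i+\xi_i)$ is bi-Lipschitz on a small fixed cube around $0$. Give the core rows distinct names $\xi_x$ from a grid of spacing $\Theta(N^{-1/a})$ in this cube.

Add $a$ groups of $M$ auxiliary columns. Core row $x$ has intensity $\lambda_i+\xi_{x,i}$ throughout group $i$. Symmetrically, add $a'$ groups of $M'$ auxiliary rows that name the core columns. Cells lying in two auxiliary lines have intensity zero.

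Choose $M\asymp n/N$ and $M'\asymp n/N'$ so that only $O(N+N')$ filler mass is needed. Then $M\asymp s^2N'$ and $M'\asymp s^2N$, and the row grid has spacing $\Theta(s/\sqrt M)$.

The first coordinate of a summary is $z_1$ or the total, and its mean is strictly increasing in each intensity. If the cubes are small enough, the auxiliary row groups have means of order $N'$ that differ by constant factors. Core rows have means of order $s^2N'$, and filler rows have bounded means. So for large $s$, w.o.p. this coordinate identifies whether a row is core, filler, or in a given auxiliary group. The same holds for columns.

Decode an auxiliary line as any member of its group. Decode a core line by the nearest mean summary. Since $\mathbb E\|R_x-\mathbb ER_x\|^2=O(M)$, the bi-Lipschitz property gives
$$\mathbb E\|\xi_{\hat x}-\xi_x\|^2=O(1/M),\qquad \Pr\{\hat x\ne x\}=O(s^{-2}),$$
and likewise for columns.

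On positive cells in auxiliary lines, $\ln P_{xy}$ is Lipschitz in the name. These cells therefore cost the oracle $O(1/M+1/M')=o(1)$ in total. A core cell costs $O(P_{xy})$ when a decoding error occurs, and only the added $1/(kn)$ otherwise. Hence
$$r_n^*\le O(s^{-2})\,NN'/n+o(1).$$
For a large enough constant $s$, this is less than half of (10). Therefore $\epsilon_n=\Omega(1)$. ∎
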